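# A tetrahedral copula and the pairwise independent correlation gap of ternary submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise independent correlation gap compares the largest expectation of a function over all couplings of given marginals with the largest expectation over pairwise independent couplings. Ramachandra and Natarajan bounded it by $4/3$ for monotone submodular functions of three Bernoulli inputs, and for sums of such functions on disjoint triples. We study how far this extends to arbitrary marginals on $[0,1]$ and to overlapping triples. We show that: (a) one pairwise independent copula, the uniform distribution on the surface of a tetrahedron, achieves the tight bound $4/3$ for all monotone submodular functions of three inputs and all marginals at once; (b) for sums of such functions over a triple system of treewidth two, the worst-case gap is $4/3$ if and only if no pair of inputs lies in three triples; and (c) for sparse triple systems, including planar ones and those of bounded treewidth, the worst-case gap is $27/19-\Theta(d^{-1/2})$, where $d$ is the largest number of triples sharing a pair. The constant $27/19$ is the gap under mutual independence.

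**Keywords:** Submodularity, pairwise independence, correlation gap, copula, treewidth

## 1. Introduction

The correlation gap measures how much a function's expectation can grow when independent inputs are replaced by arbitrarily dependent ones with the same marginals. For monotone submodular functions it is at most $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). Ramachandra and Natarajan (2025) replaced the independent distribution by the best pairwise independent one. For three Bernoulli inputs, they showed that the worst case drops from $27/19$ to $4/3$. Their proof partitions both the marginal probabilities and the functions, and chooses a distribution for each region of marginal probabilities.

We show that one geometric construction replaces this case analysis, and that it works for all marginal distributions. Copies of the construction can be glued along overlapping triples, which gives the $4/3$ bound for a class of functions with any number of inputs. We then prove lower bounds that locate where the bound stops holding in treewidth two, and how quickly the benefit of pairwise independence disappears in sparse systems.

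### 1.1. Preliminaries

All functions are Borel measurable. A function $f:[0,1]^n\to\mathbb R_+$ is *monotone* if it is nondecreasing in each coordinate. It is *submodular* if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$, where $\vee$ and $\wedge$ act coordinatewise. Examples are $\max_i x_i$ and concave nondecreasing functions of $\sum_i x_i$. Set functions are included by evaluating them at $\{i:x_i=1\}$. We write $z_+=\max(z,0)$, and $e_i$ for the $i$th unit vector.

**Definition 1 (Pairwise independent correlation gap)** *Let $\nu=(\nu_1,\dots,\nu_n)$ be distributions on $[0,1]$. Let $f^+(\nu)$ be the supremum of $\mathbb Ef(X)$ over all $X$ with $X_i\sim\nu_i$. Let $f^{++}(\nu)$ be the same supremum restricted to pairwise independent $X$. The gap is $f^+(\nu)/f^{++}(\nu)$, with $0/0=1$.*

The following is known for Bernoulli inputs.

**Theorem 2** *For monotone submodular set functions and Bernoulli marginals:*

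*i) The gap is at most $4/3$ for $n\le3$, and for sums of functions on disjoint sets of size at most three (Ramachandra and Natarajan, 2025, Theorem 19 and Corollary 21).*

*ii) The gap can be at least $640/479>4/3$ for $n=5$ (Ramachandra and Natarajan, 2026).*

*iii) The gap is at most $4/3$ for $n=4$, by a computer-assisted proof, and its worst case tends to $e/(e-1)$ as $n\to\infty$ (Ramachandra, 2026).*

## 2. Ternary functions with general marginals

### 2.1. Copulas

A *copula vector* is a random vector $U$ whose coordinates are uniform on $[0,1]$. Its copula is $C_U(t)=\mathbb P(U\le t)$. Let $q_i:[0,1]\to[0,1]$ be the quantile function of $\nu_i$, and put $q(u)=(q_1(u_1),\dots,q_n(u_n))$. We use three standard facts:

- The couplings of $\nu$ are exactly the laws of $q(U)$ for copula vectors $U$.
- If $U$ is pairwise independent, so is $q(U)$.
- If $f$ is monotone submodular, so is $f\circ q$, because $q$ preserves $\vee$ and $\wedge$.

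### 2.2. Triple systems

**Definition 3 (Gap of a triple system)** *A triple system $\mathcal H$ is a nonempty family of three-element subsets of $[n]$. Its gap $\rho(\mathcal H)$ is the supremum of $f^+(\nu)/f^{++}(\nu)$ over all marginals $\nu$ and all functions*
$$f(x)=\sum_{E\in\mathcal H}f_E(x_E),\qquad f_E:[0,1]^E\to\mathbb R_+\text{ monotone submodular}.\tag{1}$$

The function $\max(x_a,x_b)$ with two Bernoulli$(1/2)$ inputs shows that $\rho(\mathcal H)\ge4/3$ always.

The *codegree* $d(\mathcal H)$ is the largest number of triples containing a common pair. The *graph of $\mathcal H$* joins two elements when they lie in a common triple. Treewidth and planarity of $\mathcal H$ refer to this graph.

We call $\mathcal H$ *$r$-sparse* if each triple can be assigned to one of its elements, its *owner*, so that no element owns more than $r$ triples. Suppose the elements can be ordered so that each has at most $w$ earlier neighbours. Letting the last element of each triple own it shows that $\mathcal H$ is $\binom w2$-sparse. This covers systems of treewidth $w$ and, with $w=5$, planar systems.

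### 2.3. Key contributions

a) For $n=3$, one pairwise independent copula attains at least $\frac34f^+(\nu)$ for every monotone submodular $f$ and every $\nu$ (Theorem 9).

b) If $\mathcal H$ has treewidth two, then $\rho(\mathcal H)=4/3$ exactly when $d(\mathcal H)\le2$ (Theorem 16). The obstruction is an explicit example with five inputs, two of which are not Bernoulli.

c) If $\mathcal H$ is $r$-sparse with codegree $d$, then $\rho(\mathcal H)=27/19-\Theta(d^{-1/2})$, with constants depending only on $r$ (Theorem 19).

In all three upper bounds, the copula depends on neither the function nor the marginals. Section 3 proves (a), Sections 4 and 5 prove (b), and Section 6 proves (c). Two calculations are deferred to the appendix.

### 2.4. Applications and related work

1. *Distributionally robust optimization.* Let $\{f_y\}$ be a family of costs of the form (1) on a system of treewidth two and codegree at most two. Let $X$ be the coupling constructed in Section 4, and let $y^*$ minimize $\mathbb Ef_y(X)$. Since $X$ does not depend on $y$,
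$$f^+_{y^*}(\nu)\le\tfrac43\mathbb Ef_{y^*}(X)\le\tfrac43\mathbb Ef_y(X)\le\tfrac43f^{++}_y(\nu)\quad\text{for all }y.$$
Thus the solution of one stochastic program is a $4/3$ approximation to both $\min_yf^+_y(\nu)$ and $\min_yf^{++}_y(\nu)$.

2. *Pairwise independent copulas.* We do not claim that the tetrahedral distribution itself is new. It is the circle case of the observation of Geisser and Mantel (1962) that angles between independent random directions are pairwise independent. Pointwise bounds on trivariate copulas with given bivariate marginals appear in Durante et al. (2008) and Nelsen and Úbeda-Flores (2012). For particular product costs, the optimal pairwise independent coupling is supported on the Sierpiński tetrahedron (Gladkov et al., 2019; Gvozdev and Kolesnikov, 2026). Our contribution is a guarantee over all monotone submodular functions.

3. *The supermodular order.* With three inputs, comparing orthant probabilities does not suffice to compare expectations of submodular functions (Müller and Scarsini, 2000). So one cannot simply check the Bernoulli bound at every threshold. Lemma 7 supplies the extra condition. It restates, in terms of distribution functions, the familiar description of this order by elementary transfers of mass (see Meyer and Strulovici, 2015).

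## 3. Upper bound for $n=3$, general marginals

For $t\in[0,1]^3$ we write $s=t_1+t_2+t_3$. In sums over $k\in[3]$, the other two indices are $i$ and $j$.

### 3.1. The tetrahedral copula

For $\omega$ in the circle $\mathbb R/2\mathbb Z$, let $\|\omega\|\in[0,1]$ be its distance from $0$.

**Definition 4 (Tetrahedral copula)** *For independent uniform $\omega_1,\omega_2\in\mathbb R/2\mathbb Z$, let*
$$T=(1-\|\omega_1\|,\ 1-\|\omega_2\|,\ 1-\|\omega_1+\omega_2\|).$$

Any two of $\omega_1,\omega_2,\omega_1+\omega_2$ are independent and uniform, so $T$ is a pairwise independent copula vector. Given $(T_1,T_2)=(u,v)$, the signs of $\omega_1,\omega_2\in(-1,1)$ agree with probability $1/2$. Hence
$$T_3=|u+v-1|\quad\text{or}\quad T_3=1-|u-v|,\qquad\text{each with probability }1/2.\tag{2}$$
So $T$ is uniform on the surface of the tetrahedron with vertices $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. These vertices form Bernstein's classical example of pairwise independence.

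**Lemma 5** *For all $t\in[0,1]^3$,*
$$C_T(t)=\frac14(s-1)_+^2-\frac14\sum_{k=1}^3(t_i+t_j-t_k-1)_+^2.$$

**Proof** See Appendix A.1. ∎

### 3.2. Two key lemmas

**Definition 6 (Admissible function)** *A function on $[0,1]^3$ is admissible if it is a finite sum of nonnegative functions, each of which is nondecreasing in at least one coordinate.*

Different summands may use different coordinates. Admissibility is preserved under addition, and under multiplication by a nonnegative function that is nondecreasing in all three coordinates.

**Lemma 7** *Let $U,V$ be copula vectors in $[0,1]^3$ and let $\alpha\in[0,1]$. If $\alpha+(1-\alpha)C_U-C_V$ is admissible, then every monotone submodular $g:[0,1]^3\to\mathbb R_+$ satisfies*
$$\mathbb Eg(V)\ge(1-\alpha)\,\mathbb Eg(U)+\alpha\, g(\mathbf 0).$$

**Proof** Fix $m\ge1$ and let $\Gamma=\{1/m,2/m,\dots,1\}^3$. For $z\in\Gamma$ put $h(z)=g(\mathbf 1)-g(z-\mathbf 1/m)$. On $\Gamma$, the function $h$ is nonnegative, nonincreasing and supermodular. Set $h(z)=0$ when a coordinate of $z$ exceeds $1$. By Möbius inversion, there are real weights $\mu(t)$, $t\in\Gamma$, with
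$$h(z)=\sum_{t\ge z}\mu(t).$$

These weights can be negative, but their sums along upward rays cannot. Indeed, the weight of the ray $\{t:t_i=z_i,\ t_j=z_j,\ t_k\ge z_k\}$ is
$$h(z)-h(z+e_i/m)-h(z+e_j/m)+h(z+e_i/m+e_j/m).$$
This is nonnegative by supermodularity if $z_i,z_j<1$, by monotonicity if exactly one of them equals $1$, and by $h\ge0$ if both do.

On $\Gamma$, an admissible function is a nonnegative combination of indicators of such rays. Therefore
$$\sum_{t\in\Gamma}\mu(t)\big[\alpha+(1-\alpha)C_U(t)-C_V(t)\big]\ge0.\tag{3}$$

Let $\overline U=\lceil mU\rceil/m$ and $\underline U=\overline U-\mathbf 1/m$, and define $\underline V$ likewise. For $t\in\Gamma$, we have $\overline U\le t$ exactly when $U\le t$. Hence
$$\sum_t\mu(t)C_U(t)=\mathbb Eh(\overline U)=g(\mathbf 1)-\mathbb Eg(\underline U),\qquad\sum_t\mu(t)=g(\mathbf 1)-g(\mathbf 0).$$
So (3) says that $\mathbb Eg(\underline V)\ge(1-\alpha)\mathbb Eg(\underline U)+\alpha g(\mathbf 0)$.

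By submodularity, an increment in one coordinate is largest when the other coordinates are zero. Thus
$$0\le\mathbb Eg(U)-\mathbb Eg(\underline U)\le\sum_{k=1}^3\mathbb E\big[g(\overline U_ke_k)-g(\underline U_ke_k)\big]\le\frac{3g(\mathbf 1)}m,$$
and the same holds for $V$. Letting $m\to\infty$ proves the lemma. ∎

The next lemma removes the unknown copula $C_U$ from the condition. It lets us bound $f^+$ without computing it.

**Lemma 8** *Let $\varphi:[0,3]\to[0,1]$ be continuously differentiable with $\varphi(3)=1$, and suppose that $\varphi'$ is nonnegative, nondecreasing and convex. Let $V$ be a copula vector for which $\varphi(s)-C_V(t)$ is admissible. Then, for every monotone submodular $f:[0,1]^3\to\mathbb R_+$ and all marginals $\nu$,*
$$\mathbb Ef(q(V))\ge(1-\varphi(2))\,f^+(\nu).$$

**Proof** Put $\alpha=\varphi(2)$ and $\kappa(s)=\int_0^1\varphi'(2+\tau(s-2))\,d\tau$. Then $\kappa$ is nonnegative, nondecreasing and convex. Also $\varphi(s)=\alpha+(s-2)\kappa(s)$, so $\kappa(3)=1-\alpha$. For any copula vector $U$,
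$$\alpha+(1-\alpha)C_U-\varphi(s)=\big(\kappa(3)-\kappa(s)\big)\,C_U+\kappa(s)\,\big(C_U-s+2\big).\tag{4}$$
We show that both terms on the right are admissible. Since $C_U$ and $\kappa(s)$ are nonnegative and nondecreasing in every coordinate, it suffices to treat the two remaining factors.

i) For $s<3$, let $\gamma(s)=(\kappa(3)-\kappa(s))/(3-s)$. It is nonnegative, and it is nondecreasing because $\kappa$ is convex. We have
$$\kappa(3)-\kappa(s)=\sum_{k=1}^3\tfrac12(2-t_i-t_j)\,\gamma(s),$$
where the $k$th term is read as zero when $t_i=t_j=1$. That term is nonnegative and nondecreasing in $t_k$.

ii) Let $A_k=\{U_k>t_k\}$. Then
$$\begin{aligned}C_U-s+2&=\sum_k\mathbb P(A_k)-\mathbb P(A_1\cup A_2\cup A_3)\\&=\mathbb P(A_1\cap A_2)+\mathbb P(A_2\cap A_3)+\mathbb P(A_1\cap A_2^c\cap A_3).\end{aligned}$$
The first term is constant in $t_3$, the second is constant in $t_1$, and the third is nondecreasing in $t_2$.

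Adding $\varphi(s)-C_V$ to (4) shows that $\alpha+(1-\alpha)C_U-C_V$ is admissible. Apply Lemma 7 to $g=f\circ q$ and take the supremum over $U$. ∎

### 3.3. Main result with $n=3$

**Theorem 9** *For every monotone submodular $f:[0,1]^3\to\mathbb R_+$ and all marginals $\nu$,*
$$f^{++}(\nu)\ \ge\ \mathbb Ef(q(T))\ \ge\ \tfrac34f^+(\nu).$$
*The constant $3/4$ is best possible.*

**Proof** Take $\varphi(s)=(s-1)_+^2/4$. Its derivative $(s-1)_+/2$ is nonnegative, nondecreasing and convex. Also $\varphi(3)=1$ and $\varphi(2)=1/4$. By Lemma 5,
$$\varphi(s)-C_T(t)=\frac14\sum_{k=1}^3(t_i+t_j-t_k-1)_+^2.$$
The $k$th term is nondecreasing in $t_i$, so Lemma 8 applies. Tightness follows from the example after Definition 3. ∎

**Remark 10** *The optimal distributions for $f^+$ and $f^{++}$ change with $f$, even for Bernoulli inputs (Ramachandra and Natarajan, 2025, Example 1). Theorem 9 shows that for $n=3$, ignoring both $f$ and $\nu$ when choosing the copula costs nothing in the worst case.*

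## 4. Upper bound for general $n$, overlapping triples

To apply Theorem 9 to a sum, we need one pairwise independent vector whose restriction to every triple has the law of $T$. The description by angles turns this into a question about integer vectors.

**Definition 11 (Additive triple system)** *A triple system is additive if there are pairwise linearly independent vectors $v_1,\dots,v_n\in\mathbb Z^N$ such that every triple $\{a,b,c\}$ satisfies $v_a\pm v_b\pm v_c=0$ for some choice of signs.*

**Theorem 12** *If $\mathcal H$ is additive, there is a pairwise independent copula vector $V$, depending only on $\mathcal H$, such that $\mathbb Ef(q(V))\ge\frac34f^+(\nu)$ for every $f$ of the form (1) and all $\nu$. In particular, $\rho(\mathcal H)=4/3$.*

**Proof** Let $\zeta$ be uniform on $(\mathbb R/2\mathbb Z)^N$. Set $\omega_a=\langle v_a,\zeta\rangle$ and $V_a=1-\|\omega_a\|$.

For $a\ne b$ and integers $(l,l')\ne(0,0)$, the vector $lv_a+l'v_b$ is nonzero. So all nontrivial Fourier coefficients of $(\omega_a,\omega_b)$ vanish, and this pair is uniform on the torus. Thus $V$ is a pairwise independent copula vector.

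For a triple $E=\{a,b,c\}$ we have $\|\omega_c\|=\|\omega_a\pm\omega_b\|$, so $V_E$ has the law of $T$. Theorem 9 gives
$$\mathbb Ef(q(V))\ge\tfrac34\sum_Ef_E^+(\nu_E)\ge\tfrac34f^+(\nu).\qquad∎$$

**Lemma 13** *Every triple system of treewidth two and codegree at most two is additive.*

**Proof** A graph of treewidth two is a spanning subgraph of a 2-tree. After relabelling, the 2-tree starts from the edge $\{1,2\}$, and each $c\ge3$ is joined to both ends of an existing edge $\{a,b\}$. Its triangles are exactly these sets $\{a,b,c\}$, so every triple of $\mathcal H$ is one of them.

We choose $v_c\in\mathbb Z^n$ in order, with $v_c$ supported on the first $c$ coordinates. The rule is the mediant rule of the Stern–Brocot tree. For $\varepsilon=\pm1$, define the double cone
$$Q^\varepsilon(a,b)=\{\xi v_a+\varepsilon\eta v_b:\ \xi,\eta\in\mathbb R,\ \xi\eta>0\}.$$
We maintain three properties:

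- The vectors chosen so far are pairwise linearly independent.
- Each current edge that lies in $l$ current triples of $\mathcal H$ has $2-l$ of its two cones *reserved*.
- The reserved cones are pairwise disjoint and contain no chosen vector.

Start with $v_1=e_1$ and $v_2=e_2$, and reserve both cones of $\{1,2\}$. Now suppose that $c$ is attached to $\{a,b\}$.

i) *$\{a,b,c\}\in\mathcal H$.* Since the codegree is at most two, some cone $Q^\varepsilon(a,b)$ is reserved. Set $v_c=v_a+\varepsilon v_b$. All nonzero multiples of $v_c$ lie in this cone. So $v_c$ is parallel to no earlier vector and lies in no other reserved cone. Release $Q^\varepsilon(a,b)$, and reserve $Q^{+1}(a,c)$ and $Q^\varepsilon(c,b)$. These are disjoint subsets of the released cone, and neither contains $v_c$.

ii) *$\{a,b,c\}\notin\mathcal H$.* Set $v_c=e_c$, and reserve both cones of $\{a,c\}$ and both cones of $\{b,c\}$. The vector $v_c$ and all points of the new cones have nonzero $c$th coordinate, unlike all earlier vectors and cones. The new cones avoid the line $\mathbb Re_c$. This line is the intersection of $\operatorname{span}(v_a,e_c)$ and $\operatorname{span}(v_b,e_c)$, so the four new cones are pairwise disjoint.

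In both cases the three properties persist, and case (i) gives the required relation for every triple. ∎

**Remark 14** *Lemma 13 covers disjoint triples and the triangles of any outerplanar graph. For example, it covers all sliding-window sums $\sum_af_a(x_a,x_{a+1},x_{a+2})$. Theorem 12 also applies to some systems of unbounded treewidth. If the inputs are the edges of any simple graph and the triples are its triangles, assign the vector $e_a-e_b$ to the edge $\{a,b\}$ with $a<b$.*

## 5. Lower bound for three triples sharing a pair

The construction above has room for two triples on a pair, through $v_a+v_b$ and $v_a-v_b$. We now show that with a third triple the $4/3$ bound fails, whatever pairwise independent coupling is used.

**Lemma 15** *Let $L=13/25$. Let $X_1,X_2,X_3$ be Bernoulli$(1-L)$. Let each of $Y,Z$ be uniform on $[0,1]$ with probability $L$, and zero otherwise. For these marginals and*
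$$f=\sum_{a=1}^3\min(1,\ x_a+y+z),$$
*we have $f^+=3$ and $f^{++}<9/4$.*

**Proof** With probability $1-L$, set all $X_a=1$ and $Y=Z=0$. Otherwise set all $X_a=0$, take $Y$ uniform, and put $Z=1-Y$. Then $f=3$ surely, so $f^+=3$.

Now let the five inputs be pairwise independent. Put $\lambda=2L-1=1/25$ and
$$M=3-X_1-X_2-X_3,\qquad K=(Y+Z-1)_+.$$
Then $3-f=M(1-Y-Z)_+=M(1-Y-Z)+MK$. By pairwise independence,
$$3-\mathbb Ef=3L(1-L)+\mathbb E[MK]=\tfrac34-\tfrac34\lambda^2+\mathbb E[MK].\tag{5}$$
We bound $\mathbb E[MK]$ from below by quantities that depend only on bivariate marginals.

Let $J$ be the number of $Y,Z$ that exceed $1/2$. Let $R=3-M+J$ be the number of all five inputs that exceed $1/2$. We claim that
$$\sum_{l=1}^{J+1}\min(K,l\lambda)\le MK+\frac\lambda2(R-1)(R-2).\tag{6}$$
If $M\ge J+1$, bound every term by $K$ and note that $(R-1)(R-2)\ge0$ for integer $R$. Otherwise, bound the last $M$ terms by $K$ and the first $J+1-M=R-2$ terms by $l\lambda$. This proves (6).

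*Left side of (6).* Since $K=0$ when $J=0$, the left side equals
$$\min(K,\lambda)+\min(K,2\lambda)+\mathbb 1_{\{J=2\}}\min(K,3\lambda).$$
Independence of $Y$ and $Z$ gives, for $0\le u\le1/2$,
$$\mathbb P(K>u)=\tfrac12L^2(1-u)^2,\qquad\mathbb P(K>u,\ J=2)=L^2\big(\tfrac14-\tfrac12u^2\big).$$
Integrate the first expression over $[0,\lambda]$ and over $[0,2\lambda]$, and the second over $[0,3\lambda]$. The expectation of the left side is
$$L^2\big(\tfrac94\lambda-\tfrac52\lambda^2-3\lambda^3\big).$$

*Right side of (6).* The variable $R$ is a sum of pairwise independent indicators. Hence $\mathbb ER=3-2L$ and $\operatorname{Var}R=3L(1-L)+L(1-L/2)$. It follows that
$$\mathbb E[(R-1)(R-2)]=\operatorname{Var}R+(2-2L)(1-2L)=2(1-L/2)^2.$$

Taking expectations in (6), and using $2L^2+L-1=\lambda(1+L)$, we get
$$\begin{aligned}\mathbb E[MK]&\ge\lambda(2L^2+L-1)-L^2\lambda^2\big(\tfrac52+3\lambda\big)\\&=\lambda^2\big[1+L-L^2\big(\tfrac52+3\lambda\big)\big]=0.811552\,\lambda^2.\end{aligned}$$
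By (5), every pairwise independent coupling has $\mathbb Ef\le\frac94-0.06\lambda^2$. ∎

**Theorem 16** *Let $\mathcal H$ be a triple system of treewidth two. Then $\rho(\mathcal H)=4/3$ if $d(\mathcal H)\le2$, and $\rho(\mathcal H)>4/3$ if $d(\mathcal H)\ge3$.*

**Proof** The first statement follows from Theorem 12 and Lemma 13. For the second, place the example of Lemma 15 on three triples that share a pair, and set all other $f_E$ to zero. ∎

**Remark 17** *The second statement holds without any assumption on treewidth. The first fails at treewidth three: the example in Theorem 2(ii) has the form (1) on the triples $124$, $125$, $234$, $235$, which have codegree two and whose graph is a wheel. Lemma 15 certifies only a gap of $1.33339$, and we have not determined the exact gap of three triples sharing a pair.*

## 6. Matching rates for sparse triple systems

For larger codegree we use a small perturbation of independence, the trivariate Farlie–Gumbel–Morgenstern (FGM) copula.

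**Lemma 18** *Let $0\le\theta\le1/3$, and let $V$ have density $1+\theta\prod_{k=1}^3(2u_k-1)$ on $[0,1]^3$. For every monotone submodular $f:[0,1]^3\to\mathbb R_+$ and all $\nu$,*
$$\mathbb Ef(q(V))\ge\Big(\frac{19}{27}+\frac{8\theta}{729}\Big)f^+(\nu).$$

**Proof** See Appendix A.2. ∎

Taking $\theta=0$ shows that mutual independence gives $\rho(\mathcal H)\le27/19$ for every triple system.

**Theorem 19** *If $\mathcal H$ is $r$-sparse and has codegree $d$, then*
$$\frac{19}{27}+\frac1{6000\,r\sqrt d}\ \le\ \frac1{\rho(\mathcal H)}\ \le\ \frac{19}{27}+\frac1{9\sqrt d}.$$
*The left inequality is achieved by a copula depending only on $\mathcal H$. The right inequality needs no sparsity, and holds already for Bernoulli marginals.*

**Proof** *Right inequality.* Take $d$ triples sharing a pair, with inputs $(X_a,Y,Z)$ for $a\in[d]$. Let all marginals be Bernoulli$(1/3)$, and let $f=\frac1d\sum_a\max(x_a,y,z)$. We can make all $X_a$ equal and let exactly one of $X_1,Y,Z$ be $1$, so $f^+=1$.

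Let $\bar X=\frac1d\sum_aX_a$. Under pairwise independence, $\operatorname{Var}\bar X=2/(9d)$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb Ef&=1-\mathbb E[(1-\bar X)(1-Y)(1-Z)]\\&=\frac{19}{27}+\mathbb E\big[(\bar X-\tfrac13)(Y-\tfrac13)(Z-\tfrac13)\big]\\&\le\frac{19}{27}+\frac29\sqrt{\frac2{9d}}\ \le\ \frac{19}{27}+\frac1{9\sqrt d}.\end{aligned}$$
Large blocks of interchangeable inputs are also the basis of the $e/(e-1)$ example of Ramachandra (2026).

*Left inequality.* We construct pairwise independent random signs with a positive third moment on every triple, and then turn them into uniform variables.

1. *Biased signs with zero pair moments.* There is a random $\xi\in\{\pm1\}^d$ with
$$\mathbb E\xi_a=\delta\ge\frac1{3\sqrt d},\qquad\mathbb E[\xi_a\xi_b]=0\quad(a\ne b).$$
To obtain it, take the nonnegative integers of the same parity as $d$ that are nearest to $\sqrt d$ from below and from above. Let $W$ be supported on them with $\mathbb EW^2=d$. Given $W$, choose $\xi$ uniformly among sign vectors with sum $W$. Symmetry and $\mathbb EW^2=d$ make the pair moments zero. Since $0\le W\le\sqrt d+2$, we have $\delta=\mathbb EW/d\ge1/(\sqrt d+2)\ge1/(3\sqrt d)$.

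2. *Active elements.* Number the triples owned by each element. Independently for each element, mark it with probability $1/3$ and draw a uniform index in $[r]$. Call $c$ *active with base $\{a,b\}$* if its index selects an owned triple $\{a,b,c\}$, $c$ is marked, and $a,b$ are unmarked. A given triple is activated in this way with probability $4/(27r)$. Elements of a base are never active.

3. *Signs.* Condition on step 2. Give the inactive elements independent fair signs $\sigma_a$. Each base $\{a,b\}$ has at most $d$ active elements $c$. Give them distinct coordinates $\xi_c$ of a fresh copy of $\xi$, and set $\sigma_c=\sigma_a\sigma_b\xi_c$.

   Every $\sigma_c$ has mean zero. The product of two different signs contains a nontrivial monomial in the fair signs, unless both elements are active with the same base. In that case the product is $\xi_c\xi_{c'}$. Either way its mean is zero.

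   Every product of three different signs has nonnegative mean. Indeed, the monomial in the fair signs has mean $0$ or $1$. The independent $\xi$-factor has mean zero or a power of $\delta$, unless all three elements are active with the same base. In that case the monomial has mean zero. For an activated triple, the mean of the product is $\delta$.

4. *Mixing.* Use steps 2 and 3 with probability $1/3$, and mutually independent fair signs otherwise. All means and pair moments are still zero. For $E\in\mathcal H$, the third moment $\theta_E=\mathbb E\prod_{a\in E}\sigma_a$ satisfies
$$\frac4{243\,r\sqrt d}\le\theta_E\le\frac13.$$

5. *Uniform variables.* Given $\sigma$, draw the $V_a$ independently with densities $1+\sigma_a(2u-1)$ on $[0,1]$. This is the standard representation of FGM copulas by random signs (Blier-Wong et al., 2022). Then $V$ is a pairwise independent copula vector, and $V_E$ has the density in Lemma 18 with $\theta=\theta_E$.

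Apply Lemma 18 to each term of (1) and use $\sum_Ef_E^+(\nu_E)\ge f^+(\nu)$. The left inequality follows, since $\frac8{729}\cdot\frac4{243}>\frac1{6000}$. ∎

## 7. Conclusions and an open question

For three inputs, the $4/3$ bound needs neither Bernoulli marginals nor a copula adapted to the instance. For sums of ternary monotone submodular functions on systems of treewidth two, it holds precisely when no three triples share a pair. In $r$-sparse systems with $r$ fixed, the advantage over mutual independence decays like $d^{-1/2}$.

One dimension remains unresolved for general monotone submodular functions with general marginals. The $4/3$ bound holds for $n\le3$ by Theorem 9 and fails for $n\ge5$ by Theorem 2(ii). For $n=4$ it is known for Bernoulli marginals, and our methods do not decide the general case.

**Question 20** *Is $f^+(\nu)/f^{++}(\nu)\le4/3$ for every monotone submodular $f:[0,1]^4\to\mathbb R_+$ and all $\nu$? If so, does a single copula suffice?*

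## Appendix A.

### A.1. Proof of Lemma 5

For $c\ge0$, the parts of the rectangle $[0,t_1]\times[0,t_2]$ cut out by the following inequalities have areas
$$\begin{aligned}|\{u+v\ge c\}|&=\tfrac12\big[(t_1+t_2-c)_+^2-(t_1-c)_+^2-(t_2-c)_+^2\big],\\|\{u-v\ge c\}|&=\tfrac12\big[(t_1-c)_+^2-(t_1-t_2-c)_+^2\big],\\|\{v-u\ge c\}|&=\tfrac12\big[(t_2-c)_+^2-(t_2-t_1-c)_+^2\big].\end{aligned}$$
By (2),
$$2C_T(t)=|\{u+v\ge1-t_3\}|-|\{u+v\ge1+t_3\}|+|\{u-v\ge1-t_3\}|+|\{v-u\ge1-t_3\}|.$$
The second area is $\frac12(t_1+t_2-t_3-1)_+^2$. In the sum of the other three, the terms $(t_1+t_3-1)_+^2$ and $(t_2+t_3-1)_+^2$ cancel, leaving
$$\tfrac12\big[(s-1)_+^2-(t_1+t_3-t_2-1)_+^2-(t_2+t_3-t_1-1)_+^2\big].$$
This gives the stated formula. ∎

### A.2. Proof of Lemma 18

Let $u=s/3$, $P=t_1t_2t_3$ and $P'=\prod_k(1-t_k)$. Then $C_V=P-\theta PP'$. We apply Lemma 8 with
$$\varphi(s)=\psi(s/3),\qquad\psi(u)=u^3-\theta u^3(1-u)^3.$$
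We have $\psi(0)=\psi'(0)=\psi''(0)=0$, $\psi(1)=1$ and
$$\psi'''(u)=6\big[1-\theta(1-12u+30u^2-20u^3)\big]\ge0.$$
The last inequality holds because the cubic is the Legendre polynomial of degree three evaluated at $1-2u$, and so is at most $1$ on $[0,1]$. Hence $\varphi$ satisfies the conditions of Lemma 8, and $1-\varphi(2)=\frac{19}{27}+\frac{8\theta}{729}$.

It remains to check admissibility. We have
$$\varphi(s)-C_V=(u^3-P)\big(1-\theta(1-u)^3\big)-\theta P\big((1-u)^3-P'\big).$$
A classical identity for the difference between the arithmetic and geometric means, applied to $t$ and to $\mathbf 1-t$, gives
$$u^3-P=\frac1{54}\sum_k(t_i-t_j)^2(s+6t_k),\qquad(1-u)^3-P'=\frac1{54}\sum_k(t_i-t_j)^2(9-s-6t_k).$$
Therefore $\varphi(s)-C_V=\frac1{54}\sum_k(t_i-t_j)^2w_k$, where
$$w_k=(s+6t_k)\big(1-\theta(1-u)^3\big)-\theta P(9-s-6t_k).$$
At $t_k=0$ we have $P=0$, so $w_k\ge0$. Moreover,
$$\frac{\partial w_k}{\partial t_k}=7\big(1-\theta(1-u)^3\big)+\theta(s+6t_k)(1-u)^2+7\theta P-\theta t_it_j(9-s-6t_k)\ge7-16\theta>0.$$
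So the $k$th summand is nonnegative and nondecreasing in $t_k$. ∎
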